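\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mlo}{\sqrt{\underline{m}}}
\newcommand{\mhi}{\sqrt{\overline{m}}}
\newcommand{\ginv}{\hat g_{\mathrm{inv}}}
\newcommand{\qrt}{q_{\mathrm{rt}}}

\begin{document}
\title{Conformal Koopman Tracking Bounds:\\
A Short Proof and a Corrected Nominal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a three-sentence proof of the Hirano--Tsukamoto bound on the
latent tracking error of Koopman-based controllers. The statistical
hypothesis is theirs: each of $K$ one-step scores is covered by a
conformal quantile with probability at least $1-\alpha/K$. Measured
from its limiting level, the Lyapunov function obeys a homogeneous
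inequality, so no disturbance terms have to be accumulated. For their
robust controller we recover the stated constants, simultaneously over
the window of $K$ steps. For their nominal controller the printed bound
is false: the condition $A_{cl}^\top MA_{cl}\preceq\gamma M$ guarantees
the rate $\sqrt\gamma$, not $\gamma$. We prove the corrected bound and
show that it is attained. The fixed-radius bound follows when its
initial condition is imposed at the start of the window. The
state-space bound follows for a Lipschitz decoder whose round-trip
error is covered at both the actual and the reference state.
\end{abstract}

\section{Introduction}
A learned Koopman model replaces a nonlinear system by a linear system
in latent coordinates, up to a residual. Hirano and
Tsukamoto~\cite{HT} calibrate this residual by conformal prediction.
Their main result \cite[Thm.~2]{HT} bounds the closed-loop latent error
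after $K$ steps with probability at least $1-\alpha$. A
trajectory-dependent bound \cite[Cor.~1]{HT} and a state-space bound
\cite[Thm.~3]{HT} are derived from the same analysis.

Their proof expands a Lyapunov recursion into a discounted sum of
scores and margins, evaluates the resulting geometric sums, and
regroups the answer around a limiting radius. We subtract that radius
at the outset, which makes these three steps unnecessary. This note
provides the following.
\begin{enumerate}
\item A short proof of the latent bound under the same one-step
coverage hypothesis (Theorem~\ref{thm:latent}). It gives the printed
constants for the robust controller. For the nominal controller it
gives them with $\sqrt\gamma$ in place of $\gamma$, and exactly as
printed if $A_{cl}^\top MA_{cl}\preceq\gamma^2M$.
\item The trajectory-dependent bound, and the state-space bound for a
Lipschitz decoder with round-trip coverage at both states
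(Corollary~\ref{cor:slack} and Theorem~\ref{thm:state}).
\item Scalar examples showing that each departure from the wording
of~\cite{HT} is forced, and that the confidence $1-\alpha$ cannot be
raised (Section~\ref{sec:examples}).
\end{enumerate}
There are three such departures. The nominal rate is a correction of
substance, since that case of the printed theorem is false. The other
two only record what the proofs in~\cite{HT} use: the fixed-radius
condition refers to the start of the window, and round-trip coverage is
also needed at the reference state.

\subsubsection*{Related Work}
The only earlier proof of the theorem that we know is the one
in~\cite{HT}. It is already elementary, so the saving is modest. We
keep its one-step estimate, its union bound, its treatment of the
nominal controller as a case without slack, and its decoding argument.
Subtracting the fixed point of an affine recursion is a textbook
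device, and we claim no novelty for it. Level sets enlarged according
to the disturbance are likewise standard in input-to-state
stability~\cite{JW} and safety~\cite{KA}. The allocation of $\alpha/K$
to each step appears in conformal forecasting and
planning~\cite{SAS,LCSP}.

Among neighboring results, Wei, Ornik, and Tsukamoto~\cite{WOT} obtain
a continuous-time bound of the same shape from the comparison lemma.
Vlahakis et al.~\cite{VLSD} combine a conformal disturbance set with an
invariant ellipsoid found by the S-procedure. Wu, Cao, and
Cao~\cite{WCC} iterate the same scalar recursion across learning trials
and give the corresponding condition for an invariant ball. Dey and
Marchetti~\cite{DM} calibrate the constant of a geometric envelope
directly, so that coverage is immediate. These four works assign one
score to a whole trajectory or episode. Their hypotheses and quantiles
therefore differ from the one-step ones considered here.

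\section{Preliminaries and Problem Formulation}
Let $x_{j+1}=f(x_j,u_j)$, where $x_j\in\mathbb R^n$,
$u_j\in\mathbb R^m$, and $f$ is unknown. The task is to follow a
reference $(x_{d,j},u_{d,j})$. Norms are Euclidean. Probabilities are
taken jointly over the calibration data, the reference, and the
closed-loop trajectory.

\subsection{Koopman Operator Framework}
\begin{definition}[Lifted Model]
A lifted model consists of an encoder
$\hat g:\mathbb R^n\to\mathbb R^N$, a decoder
$\ginv:\mathbb R^N\to\mathbb R^n$, and matrices
$A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times m}$. With
$z_j=\hat g(x_j)$ and $z_{d,j}=\hat g(x_{d,j})$, its residuals are
\begin{align*}
d_j&=z_{j+1}-Az_j-Bu_j,\\
d'_j&=z_{d,j+1}-Az_{d,j}-Bu_{d,j}.
\end{align*}
\end{definition}
Write $e_j=z_j-z_{d,j}$, $\Delta u_j=u_j-u_{d,j}$, and
$\hat d_j=d_j-d'_j$. Subtraction gives
\begin{equation}\label{eq:error}
e_{j+1}=Ae_j+B\Delta u_j+\hat d_j .
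\end{equation}

\subsection{Split Conformal Prediction}
Given $n_c$ calibration scores and $\delta\in(0,1)$, let $q_{1-\delta}$
be the $\ell$th smallest score, where
$\ell=\lceil(n_c+1)(1-\delta)\rceil$. We assume $\ell\le n_c$, since
otherwise the quantile is infinite and the bounds are vacuous. A new
score $s$ that is exchangeable with the calibration scores
satisfies~\cite{VGS}
\begin{equation}\label{eq:cp}
\Pr[s\le q_{1-\delta}]\ge1-\delta .
\end{equation}
We recall the standard reason. Call one of the $n_c+1$ scores
\emph{low} if fewer than $\ell$ others are strictly smaller. At least
$\ell$ scores are low, so by symmetry $s$ is low with probability at
least $\ell/(n_c+1)$. It is low exactly when $s\le q_{1-\delta}$. As
in~\cite{HT}, exchangeability enters only through~\eqref{eq:cp}.

\section{Main Contributions}
We first recall the two controllers of~\cite{HT}, then bound the latent
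error, and finally decode the bound.

\subsection{Controller Design}
Fix $\gamma\in(0,1)$ and $M=\Theta^\top\Theta\succ0$, with smallest and
largest eigenvalues $\underline m$ and $\overline m$. The Lyapunov
function is $v_j=\|\Theta e_j\|$, and
$\mlo\,\|y\|\le\|\Theta y\|\le\mhi\,\|y\|$ for every $y$. We call the
feedback gain $F$ and reserve $K$ for the horizon.

\begin{definition}[Nominal Feedback Controller, NFC]
The input is $\Delta u_j=-Fe_j$, where $A_{cl}=A-BF$ satisfies
\begin{equation}\label{eq:lmi}
A_{cl}^\top MA_{cl}\preceq\gamma M .
\end{equation}
\end{definition}

\begin{definition}[Controller with Robust Disturbance Rejection, CRDR]
Given $\rho,c_v>0$, the pair $(\Delta u_j,\Delta_{v,j})$ minimizes
$\|\Delta u_j\|^2+c_v\Delta_{v,j}^2$ subject to
\begin{equation}\label{eq:design}
\|\Theta(Ae_j+B\Delta u_j)\|\le\lambda v_j-\rho+\Delta_{v,j},
\end{equation}
where $\lambda=\gamma$.
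\end{definition}

For the NFC, put $\rho=\Delta_{v,j}=0$ and let $\lambda\in(0,1)$ be any
number with $A_{cl}^\top MA_{cl}\preceq\lambda^2M$. By~\eqref{eq:lmi},
the choice $\lambda=\sqrt\gamma$ is always allowed. Then
$\|\Theta A_{cl}e_j\|^2\le\lambda^2v_j^2$, so \eqref{eq:design} holds
for both controllers.

\subsection{High-Probability Error Bounds in Latent Space}
\begin{definition}[Forward Nonconformity Score]
The score at time $j$ is $s_j=\mhi\,\|\hat d_j\|+\Delta_{v,j}$, and $q$
denotes its conformal quantile at level $1-\delta$.
\end{definition}
For the CRDR this is the score of~\cite{HT}, so $q$ is their
$q_{1-\delta}$. For the NFC it is $\mhi$ times their score, so $q$ is
their $\mhi\,q_{1-\delta}$.

\begin{theorem}[Latent Tracking Error Bound]\label{thm:latent}
Fix $k\ge0$, $K\ge1$, and $\alpha\in(0,1)$, and let $\delta=\alpha/K$.
Apply either controller, with $\lambda$ and $\rho$ as above. Suppose
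that $\Pr[s_j\le q]\ge1-\delta$ for each $k\le j<k+K$. Define
\[
\Delta r=\frac{q-\rho}{(1-\lambda)\mlo},\quad
\epsilon_i=\lambda^i\Bigl(\frac{v_k}{\mlo}-\Delta r\Bigr)+\Delta r .
\]
Then
\begin{equation}\label{eq:main}
\Pr\bigl[\|e_{k+i}\|\le\epsilon_i\text{ for all }0\le i\le K\bigr]
\ge1-\alpha .
\end{equation}
In particular, if $v_k/\mlo\le\Delta r$, then \eqref{eq:main} holds
with $\Delta r$ in place of each $\epsilon_i$.
\end{theorem}

\begin{proof}
Outside an event of probability at most $K\delta=\alpha$, we have
$s_j\le q$ for all $k\le j<k+K$. For these $j$, the triangle inequality
in~\eqref{eq:error} and the constraint~\eqref{eq:design} then give
\[
v_{j+1}\le\lambda v_j-\rho+s_j
\le\lambda v_j+(1-\lambda)\mlo\,\Delta r,
\]
so $w_j=v_j/\mlo-\Delta r$ satisfies $w_{j+1}\le\lambda w_j$. Hence
\[
\|e_{k+i}\|-\Delta r\le w_{k+i}\le\lambda^iw_k
\qquad(0\le i\le K).\qedhere
\]
\end{proof}

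Since $\lambda>0$, the argument is valid whatever the signs of $w_j$
and $\Delta r$. It is also pathwise, so $q$, $v_k$, and the scores may
depend on one another in any way.

Taking $i=K$ and $\lambda=\gamma$ gives the formulas of
\cite[Thm.~2]{HT}. This choice of $\lambda$ is always available for the
CRDR. For the NFC it is available when
$A_{cl}^\top MA_{cl}\preceq\gamma^2M$, whereas \eqref{eq:lmi} alone
gives $\lambda=\sqrt\gamma$.

If the slack is observed instead of calibrated, it can be subtracted in
the same way. The case $k=0$, $i=K$ below is \cite[Cor.~1]{HT}.

\begin{corollary}[Trajectory-Dependent Error Bound]\label{cor:slack}
Apply the CRDR, and suppose only that
$\Pr[\|\hat d_j\|\le q']\ge1-\alpha/K$ for each $k\le j<k+K$. Define
$\Delta r$ and $\epsilon_i$ using $q=\mhi\,q'$, and put
$\sigma_j=\sum_{t=k}^{j-1}\gamma^{j-1-t}\Delta_{v,t}$. With probability
at least $1-\alpha$,
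\[
\|e_{k+i}\|\le\epsilon_i+\sigma_{k+i}/\mlo
\quad\text{for all }0\le i\le K .
\]
\end{corollary}

\begin{proof}
With probability at least $1-\alpha$, all $K$ residuals have norm at
most $q'$. Since $\sigma_{j+1}=\gamma\sigma_j+\Delta_{v,j}$,
\eqref{eq:error} and~\eqref{eq:design} then give
\[
v_{j+1}-\sigma_{j+1}\le\gamma(v_j-\sigma_j)+q-\rho .
\]
Thus $w_j=(v_j-\sigma_j)/\mlo-\Delta r$ satisfies
$w_{k+i}\le\gamma^iw_k$. The claim follows from $\sigma_k=0$ and
$\|e_j\|\le v_j/\mlo$.
\end{proof}

\subsection{High-Probability Error Bounds in State Space}
The passage to the state space follows \cite[Thm.~3]{HT}. We include it
for completeness.

\begin{definition}[Round-Trip Nonconformity Score]
For $x\in\mathbb R^n$, let $R(x)=\|x-\ginv(\hat g(x))\|$.
\end{definition}

\begin{theorem}[State-Space Tracking Error Bound]\label{thm:state}
Let $T=k+K$, and suppose that $\Pr[\|e_T\|\le\epsilon_K]\ge1-\alpha$,
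as provided by Theorem~\ref{thm:latent}. Suppose also that $\ginv$ is
$L$-Lipschitz and that each of the events $R(x_T)\le\qrt$ and
$R(x_{d,T})\le\qrt$ has probability at least $1-\beta/2$. Then
\[
\Pr\bigl[\|x_T-x_{d,T}\|\le2\qrt+L\epsilon_K\bigr]\ge1-\alpha-\beta .
\]
\end{theorem}

\begin{proof}
Passing through $\ginv(z_T)$ and $\ginv(z_{d,T})$ gives
\[
\|x_T-x_{d,T}\|\le R(x_T)+L\|e_T\|+R(x_{d,T}).
\]
The three terms exceed $\qrt$, $L\epsilon_K$, and $\qrt$ with
probabilities at most $\beta/2$, $\alpha$, and $\beta/2$, respectively.
\end{proof}

\section{Scalar Examples}\label{sec:examples}
The proofs above do not use this section. Its purpose is to show that
our changes to the statements of~\cite{HT} are necessary.

\subsection{Setup}
For $a\in(0,1)$, let
\[
f(x,u)=ax+\min\{|x|,1\}\,u .
\]
Take the identity as encoder and decoder, with $A=a$ and $B=\Theta=1$.
Use the reference $x_{d,j}=0$, $u_{d,j}=\xi_j\ge1$, which is a
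trajectory of $f$. If $x_0\ge1$ and the controller returns
$\Delta u_j=0$ whenever $e_j\ge1$, then induction gives
\begin{equation}\label{eq:scalar}
e_j=x_j\ge1,\qquad e_{j+1}=ae_j+\xi_j,\qquad\hat d_j=\xi_j .
\end{equation}

\subsection{The Nominal Rate}
\begin{proposition}
For every $\gamma\in(0,1)$ there is a system with an NFC satisfying
\eqref{eq:lmi}, and with exchangeable scores, for which the following
holds at $k=0$ for every $K\ge1$. The bound of
Theorem~\ref{thm:latent} with $\lambda=\sqrt\gamma$ is an equality, and
the nominal bound printed in \cite[Thm.~2]{HT} fails with probability
one.
\end{proposition}

\begin{proof}
Take $a=\sqrt\gamma$, $F=0$, $x_0\ge1$, and $\xi_j\equiv1$. All
calibration and deployment scores equal $1$, so they are exchangeable
and $q=1$. By~\eqref{eq:scalar},
\[
e_K=a^Ke_0+\sum_{j=0}^{K-1}a^j=\epsilon_K .
\]
The printed bound is the same expression with $\gamma<a$ in place of
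$a$, and is therefore strictly smaller.
\end{proof}
For instance, $\gamma=1/4$ and $x_0=2$ give $e_K=2$ for all $K$, while
the printed bound is $\frac43+\frac23\,4^{-K}$.

\subsection{The Confidence Level and the Initial Time}
The fixed-radius claim in \cite[Thm.~2]{HT} is printed with a condition
on $v_0$ and a conclusion about $e_{k+K}$. Its proof treats $k=0$,
where it agrees with Theorem~\ref{thm:latent}.

\begin{proposition}
Fix $\alpha\in(0,1)$ and $K\ge1$. Even for the CRDR with each score
exchangeable with the calibration scores, the confidence $1-\alpha$ in
Theorem~\ref{thm:latent} cannot be raised. Moreover, for every
$k\ge1$, the condition $v_0/\mlo\le\Delta r$ does not imply
$\Pr[\|e_{k+K}\|\le\Delta r]\ge1-\alpha$.
\end{proposition}

\begin{proof}
Take $a=\rho=1/4$, $\gamma=1/2$, and $x_0=1$. When $e_j\ge1$, the pair
$(0,0)$ satisfies~\eqref{eq:design} at zero cost and is the unique
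minimizer. Thus \eqref{eq:scalar} holds and $s_j=\xi_j$.

Fix $T\ge1$ and $0<p<\delta=\alpha/K$, and let $U$ be uniform on
$[0,1)$. Set $\xi_j=4^T$ if the fractional part of $U-jp$ is less than
$p$, and $\xi_j=1$ otherwise. The events $\xi_j=4^T$ correspond to
consecutive arcs of length $p$ on a circle of length $1$. Their union
over $0\le j<T$ therefore has probability $\min\{Tp,1\}$. On this
union, $e_T\ge4^{-(T-1)}4^T=4$.

Calibrate on $n_c$ independent copies of $\xi_0$, independent of $U$.
Each $s_j$ is exchangeable with them. We always have
$\Delta r=2q-\frac12\ge\frac32>v_0$, and $\Delta r=\frac32$ when $q=1$.
Hence
\[
\Pr[e_T>\Delta r]\ge\min\{Tp,1\}\,\Pr[q=1].
\]
Since $p<\delta$, the law of large numbers gives $\Pr[q=1]\to1$ as
$n_c\to\infty$. Taking $p$ near $\delta$ and then $n_c$ large brings
the right side arbitrarily close to $\min\{T\delta,1\}$.

For $k=0$ and $T=K$, this value is $\alpha$, and
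$\epsilon_K\le\Delta r$, which proves the first claim. For $T=k+K$ with
$k\ge1$, it exceeds $\alpha$, which proves the second.
\end{proof}

\subsection{Coverage at the Reference State}
Round-trip coverage is displayed in \cite[Thm.~3]{HT} for the actual
state, and the proof there applies it to both states. The second use
does not follow from the first. Take $f(x,u)=x+u$, $\hat g(x)=|x|$,
$\ginv(z)=z$, and the NFC with $A=B=F=\Theta=1$. Let $x_0=1$,
$x_{d,j}=-1$, and $u_{d,j}=0$. Then $x_j=1$ and
$e_j=\hat d_j=R(x_j)=0$ for all $j$. Calibration on the actual
trajectory gives $q=\qrt=\epsilon_K=0$, although $|x_j-x_{d,j}|=2$.

\section{Conclusion}
Under one-step coverage at level $1-\alpha/K$, the conformal Koopman
tracking bound reduces to the inequality $w_{j+1}\le\lambda w_j$ on a
single event of probability at least $1-\alpha$. The rate is $\gamma$
for the robust controller. For the nominal controller
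under~\eqref{eq:lmi}, it is $\sqrt\gamma$. Section~\ref{sec:examples}
shows that a better nominal rate, or a higher confidence for the same
radius, would require further hypotheses.

\end{document}
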